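# Saturated Float Transformers with Arithmetic Scores Need Three Layers to Multiply in $S_4$

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated transformers over floats recognize only languages in $\mathsf{TC}^0$ (Merrill et al., 2022). This bound excludes tasks such as composing permutations only under a complexity conjecture, and it treats all constant depths alike. We prove unconditional lower bounds for two-layer unmasked transformers whose first-layer scores are *arithmetic*, meaning piecewise polynomial in embeddings of fixed dimension. All other internal functions may be arbitrary size-preserving functions. With polynomial padding, such a saturated float transformer can recognize the word problem of a finite group exactly when its commutator subgroup is nilpotent. If the scores are dot products, the group itself must be nilpotent. With arithmetic scores, $S_2$, $S_3$ and $S_4$ need exactly one, two and three layers, with or without padding. For some $\delta>0$, the lower bound for $S_4$ extends to softmax attention at any temperature, with $n^\delta$ heads and values of magnitude $2^{n^\delta}$, provided the answers tolerate errors of $2^{-n^\delta}$.

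## 1 Introduction

One way to understand a neural architecture is to ask which computations each additional layer makes possible. Group word problems are a standard test. The input is a sequence of elements of a finite group, and the task is to decide whether their product is the identity. Transformers of constant depth can do this for every solvable group (Liu et al., 2023).

In the other direction, Merrill et al. (2022) simulate saturated transformers over floats in $\mathsf{TC}^0$, even when the internal functions are arbitrary size-preserving maps. Together with Barrington (1989), this excludes $S_5$ if $\mathsf{TC}^0\ne\mathsf{NC}^1$. Without that conjecture, the simulation excludes no group, even for two layers.

Unconditional results cover other settings:

- One-layer transformers have many known limitations (Sanford et al., 2023; Peng et al., 2024; Hsu, 2026).
- Deeper models have been treated under hard attention (Hahn, 2020; Hao et al., 2022) or causal masking (Chen et al., 2024; Yang et al., 2025). The argument of Chen et al. depends on the mask, and they show that strong bounds for deep encoders would imply new circuit lower bounds.
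- Dooley et al. (2026) treat deep real-valued encoders with standard feedforward blocks. Over a fixed alphabet, their hard functions come from counting and are not explicit.

These results do not determine whether two layers of unmasked saturated attention can compose permutations.

| First-layer scores | One layer | Two layers | Three layers |
|---|---|---|---|
| Dot product | $G$ abelian | $G$ nilpotent | $\supseteq\mathsf{SYM}\circ\mathsf{SYM}$ |
| Arithmetic | $G$ abelian | $G'$ nilpotent | $\supseteq\mathsf{SYM}\circ\mathsf{SYM}$ |

*Table 1: Saturated float transformers of fixed dimension with polynomial padding. The entries for one and two layers are necessary and sufficient for recognizing the word problem of $G$. The commutator subgroup is $G'$. The class $\mathsf{SYM}\circ\mathsf{SYM}$ consists of the languages with polynomial-size depth-two circuits of symmetric gates.*

We make two contributions. First, we show that a first layer with arithmetic scores can be eliminated at the cost of replacing $G$ by $G'$. This holds for saturated attention and for error-tolerant soft attention, with any position embedding of fixed dimension and no bound on the scores. Second, we use the elimination to obtain the characterizations in Table 1. In particular, two layers with arithmetic scores miss a regular language in $\mathsf{TC}^0$ that three layers recognize. We know of no earlier lower bound for a regular language against two unmasked averaging layers with unbounded scores and arbitrary activations.

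## 2 Roadmap

In §3 we define the models, and in §4 we review groups and multiparty communication. The constructions are in §5.

In §6 we prove the main technical result. On a suitable family of words, every first-layer value depends, up to the tolerated error, on only a constant number of factors from $G'$. In §7 we turn the second layer into a short communication protocol, which gives the lower bounds.

Finally, §8 considers deeper float transformers. Inserting hard-attention layers between the two saturated layers does not help. A third saturated layer, with padding, reaches a circuit class for which we know no explicit lower bound.

## 3 Definitions and Notation

### 3.1 Float Transformers

By a *float transformer* we mean the model of Merrill et al. (2022). A float is a dyadic rational, which we identify with its value. Position $i$ starts with a vector $\phi(w_i,i)$ of fixed dimension $m$. Each layer has a fixed number of heads.

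At position $i$, a saturated head finds the set $\mathcal M$ of positions $j$ maximizing a score $s(v_i,v_j)$. It returns $\sum_{j\in\mathcal M}v_j$ multiplied by a positive float approximation of $1/|\mathcal M|$. A hard head returns the value at the leftmost maximizer. An activation function combines $v_i$ with the head outputs, and a linear classifier reads the final vector at position 1.

The embedding, scoring and activation functions are *size-preserving*: they increase bit length by at most a constant factor. All values then have $O(\log n)$ bits (Merrill et al., 2022, Theorem 4).

A *padded* transformer receives $w\square^{N-n}$, where $n=|w|\ge1$ and $N=N(n)$ is polynomially bounded. Our lower bounds include the unpadded case $N=n$.

### 3.2 Scoring Functions

**Definition 1 (Arithmetic scores).** A function $s:\mathbb R^m\times\mathbb R^m\to\mathbb R$ is *arithmetic of complexity $d$* if there is a set $\mathcal P$ of at most $d$ real polynomials of degree at most $d$ such that, at every point, the signs of the members of $\mathcal P$ determine a member that equals $s$ there.

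Dot products $v^\top Av'$ are arithmetic, as are scores computed by ReLU networks of fixed size. If the embedding records the position, the score $-\max(0,j-i)$ is arithmetic and selects the prefix $j\le i$. Rotary encodings and normalization before the first layer can be absorbed into $\phi$.

### 3.3 Bounded Transformers

We prove the lower bounds for a larger class. Fix constants $m,d,c$. Everything else in the next definition may depend on $n$.

**Definition 2 ($p$-bounded transformer).** The model has $N\le n^c$ positions and the following components.

1. The initial states $\phi(w_i,i)\in\mathbb R^m$ are arbitrary.
2. Each layer has at most $p$ heads. Head $h$ has a real scoring function $s_h$, a value map $u_h$ into $[-2^p,2^p]^p$, and a kernel $\kappa_h$. The kernel is $\mathbf 1[z=0]$ for a saturated head and $e^z$ for a soft head. At position $i$ the head returns
$$S_{h,i}=\sum_j\kappa_h\Big(s_h(v_i,v_j)-\max_{j'}s_h(v_i,v_{j'})\Big)\,u_h(v_j).$$
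3. First-layer scores are arithmetic of complexity $d$. Later scores are arbitrary.
4. The next state at $i$ is an arbitrary function of $v_i$ and the sums $S_{h,i}$. The decision is an arbitrary function of the final state at one fixed position.

The model *recognizes a language at length $n$* if it decides all words of that length correctly, even when each coordinate of each $S_{h,i}$ is perturbed by at most $2^{-p}$.

A constant coordinate in $u_h$ supplies the normalizing denominator, so the activation can form the usual attention output. Increasing $p$ only weakens the requirements.

A saturated float transformer with arithmetic first-layer scores is $O(\log n)$-bounded. Its sums lie on a grid of spacing $2^{-O(\log n)}$, so each activation can remove the perturbation by rounding. Error tolerance is therefore no extra assumption for float transformers.

## 4 Groups and Communication

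**Groups.** The *word problem* $\mathrm{WP}(G)$ is the set of words over the alphabet $G$ with product $1$. The subgroup $G'$ is generated by the commutators $[a,b]=a^{-1}b^{-1}ab$. Put $G^{(0)}=G$ and $G^{(\ell+1)}=(G^{(\ell)})'$.

A group is *nilpotent of class at most $\ell$* if every commutator $[\dots[[g_1,g_2],g_3],\dots,g_{\ell+1}]$ equals $1$. The group $S_3$ is not nilpotent, but $S_3'$ is abelian. The groups $S_4'=A_4$ and $S_5'=A_5$ are not nilpotent, and $S_4^{(3)}=1$.

**Protocols.** In the number-on-the-forehead model, the input bits are divided into $q$ parts. Player $a$ sees every part except the $a$th. The players communicate deterministically by broadcast.

**Lemma 1 (Raymond et al., 1998).** *Let $H$ be a finite group that is not nilpotent, and fix $q\ge2$. For every $B$ there are $\gamma_1,\dots,\gamma_B\in H$ and a list $z_{(1)},\dots,z_{(B)}$ of bits of a $q$-player input, with repetitions allowed, such that deciding whether $\prod_\beta\gamma_\beta^{z_{(\beta)}}=1$ requires $\Omega(B)$ bits of communication.*

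Appendix A gives a proof of this form of the result.

## 5 Aren't Two Layers Enough?

We begin with the groups for which few layers suffice. The constructions adapt the layerwise decomposition of Liu et al. (2023) and the use of padding to enumerate tuples (Pfau et al., 2024).

**Theorem 1.** *A saturated float transformer recognizes $\mathrm{WP}(G)$ in each of the following cases.*

1. *If $G^{(L)}=1$ with $L\ge1$, then $L$ layers with arithmetic scores suffice, without padding. Dot products suffice when $L=1$.*
2. *If $G$ is nilpotent, two padded layers with dot-product scores suffice.*
3. *If $G'$ is nilpotent, two padded layers with arithmetic scores suffice.*

*Proof.* Position $j$ stores $1$, $j$, $j^2$ and a one-hot encoding of its letter. The score $2j_0j-j^2$ fetches position $j_0$, the score $j$ fetches $N$, and the score $0$ gives uniform attention. These are dot products. The arithmetic score $-\max(0,j-j_0)$ selects a prefix. In each case the activation knows $|\mathcal M|$, so it can recover the exact sum.

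We use the following rewriting. For a group $H$, choose representatives $\bar g$ of the cosets of $H'$, with $\bar1=1$. Given a word over $H$ with prefix products $g_j$, put $y_j=\bar g_{j-1}w_j\bar g_j^{-1}$. Then
$$y_j\in H',\qquad y_1\cdots y_n=g_n\bar g_n^{-1}.\tag{1}$$
Since $H/H'$ is abelian, $y_j$ is determined by $w_j$ and the letter counts of $w_1\cdots w_j$.

*Case 1.* Layer $\ell$ receives a word over $H=G^{(\ell-1)}$. A uniform head determines whether its product lies in $H'$. If it does not, a rejection flag is set. Otherwise a prefix head rewrites it as a word over $H'$, with the same product by (1). After $L$ layers we accept if no flag is set. The last layer needs no prefix head.

*Cases 2 and 3.* Treat $\square$ as the identity. Let $y=w$ in case 2, and let $y$ be the rewriting of $w$ in case 3. The letters of $y$ lie in a nilpotent group, of class at most $\ell$ for some $\ell\ge1$. After identity letters are deleted, the product of such a word is determined by how often each word of length at most $\ell$ occurs in it as a subsequence. This is a theorem of Magnus (see Thérien, 1983).

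Deal the binary digits of $i$ cyclically to $\ell$ integers $j_1,\dots,j_\ell\le i$, and store these in the embedding. With $N=(2n)^\ell$, every nonzero tuple in $\{0,\dots,n\}^\ell$ occurs exactly once.

Suppose the tuple at $i$ is a strictly increasing positive sequence followed by zeros. In the first layer, position $i$ obtains the corresponding letters of $y$, using fetching heads and, in case 3, prefix heads. If none of them is the identity, it records this subsequence as a one-hot vector. All other positions record zero.

The second layer sums these vectors and the original letter encodings. The first sum determines $y_1\cdots y_n$, and the second determines $\bar g_n$. Together they determine $g_n$.

Every state at position $i$ has $O(\log(i+1))$ bits and contains $i$, so the internal functions are size-preserving. ∎

## 6 Locality of First-Layer Values

Fix $G,m,d,c$ and set
$$\delta=\frac1{(m+12)(m|G|+2)},\qquad p=\lfloor n^\delta\rfloor,\qquad k=\lceil c/\delta\rceil+1,$$
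$$B=p^4,\qquad K=p^{m+4},\qquad r=p^{m+12},\qquad t=r^{m|G|+1}.$$
From now on $n$ is sufficiently large. In §6 and §7, hidden constants depend only on $G,m,d,c$. We have $Bt<n$ and $N<p^k$.

Divide the first $Bt$ positions into $B$ consecutive *blocks* of length $t$. The remaining input positions form the nonempty *tail*.

Fix a $p$-bounded transformer. A *probe at $i$* is a triple $\pi=(i,h,a)$, where $h$ is a first-layer head and $a\in G\cup\{\square\}$. For a block position $j$ and a letter $b\in G$, write
$$\sigma_\pi(j,b)=s_h(\phi(a,i),\phi(b,j)),\qquad u_h(j,b)=u_h(\phi(b,j)).$$

Let $E_\pi$ consist of $pK$ block positions with the largest values of $\max_b\sigma_\pi(j,b)$. Let $\theta_\pi$ be the least of these $pK$ values. A block position outside $E_\pi$ scores at most $\theta_\pi$, whatever its letter.

Put $\Lambda_h=0$ for a saturated head and $\Lambda_h=5p$ for a soft head. The *type* $\tau_\pi(j)$ lists, for every $b\in G$ and every polynomial $P$ defining $s_h$, the signs of
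$$P(\phi(a,i),\phi(b,j))\quad\text{and}\quad P(\phi(a,i),\phi(b,j))-\theta_\pi+\Lambda_h.$$
A probe $\pi$ *cuts* a set $C$ of block positions if $C$ meets $E_\pi$ or $\tau_\pi$ is not constant on $C$.

### 6.1 Clusters and Anchors

We first find sets of positions that are rarely cut. The argument adapts the low-crossing method of Chazelle and Welzl (1989).

**Lemma 2.** *There are sets $C_1,\dots,C_B$ of size $K$, one in each block, such that for every position $i\le N$ fewer than $k$ of them are cut by probes at $i$.*

We call these sets *clusters*.

*Proof.* Fix a block. We claim there is a distribution on its $K$-subsets under which each probe cuts with probability at most $p^{-7}$. By the minimax theorem, it suffices to fix a distribution $\nu$ on probes and find one $K$-subset that $\pi\sim\nu$ cuts with probability at most $p^{-7}$.

Call $j$ *light* if $\Pr_\nu[j\in E_\pi]\le2pK/t$. Since $|E_\pi|=pK$, at least $t/2$ positions of the block are light.

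Draw $r$ independent probes from $\nu$. If
$$\Pr_\nu[\tau_\pi(j)\ne\tau_\pi(j')]>\frac{2\ln t}{r},$$
then $j$ and $j'$ have equal types under all sampled probes with probability at most $t^{-2}$. We can therefore fix a sample that distinguishes every such pair in the block.

For fixed $m$ and $d$, any $O(r)$ polynomials of degree at most $d$ in $m$ real variables realize $O(r^m)$ sign vectors over $\{-,0,+\}$ (Warren, 1968; Pollack and Roy, 1993). Apply this to $\phi(b,j)$ for each $b$ separately. It follows that the sampled probes divide the block into $O(r^{m|G|})$ classes of equal types.

Since $t=r^{m|G|+1}$ and $K=o(r)$, some class contains $K$ light positions. These positions are cut with probability at most
$$K\left(\frac{2pK}{t}+\frac{2\ln t}{r}\right)\le p^{-7}.$$
This proves the claim.

Now choose the clusters independently from these distributions. There are at most $p(|G|+1)$ probes at $i$. The probability that they cut $k$ or more clusters is at most $\big(B(|G|+1)p^{-6}\big)^k\le p^{-k}$. As $N<p^k$, a union bound finishes the proof. ∎

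Next we fix the other letters so that uncut clusters cannot change any maximum score. The idea of fixing letters to attract attention is due to Hahn (2020).

**Lemma 3.** *Let $Y$ be a set of block positions with $|E_\pi\setminus Y|\ge p$ for every probe. Letters $w_j$ can be assigned to the block positions outside $Y$ so that every probe has an* anchor, *meaning a block position $j\notin Y$ with $\sigma_\pi(j,w_j)\ge\theta_\pi$.*

*Proof.* Choose the letters uniformly and independently. Each position of $E_\pi\setminus Y$ is an anchor with probability at least $1/|G|$. A probe therefore has no anchor with probability at most $(1-1/|G|)^p$, and there are only $p^{O(1)}$ probes. ∎

### 6.2 Additive Sketches

Suppose $\pi=(i,h,a)$ does not cut the cluster $C$. For a filling $x\in G^C$, put
$$\Gamma_\pi(x)=\sum_{j\in C}\kappa_h\big(\sigma_\pi(j,x_j)-\theta_\pi\big)\,u_h(j,x_j).$$
One short vector of sums approximately determines this quantity for all such probes at once. For soft heads we approximate the exponential by a polynomial, as in Alman and Song (2023).

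**Lemma 4.** *For each cluster $C$ there is a map $W(x)=\sum_{j\in C}W_j(x_j)$, with $W_j:G\to\mathbb Z^M$, that takes $2^{O(p^{m+3})}$ values and has the following property. If $W(x)=W(x')$ and $\pi$ does not cut $C$, then*
$$\|\Gamma_\pi(x)-\Gamma_\pi(x')\|_\infty\le 2^{-p}/B.$$

*Proof.* Let $\varepsilon=2^{-5p}$. Below $-\Lambda_h$, the kernel is at most $\varepsilon$. On $[-\Lambda_h,0]$, it is within $\varepsilon$ of a polynomial $\tilde\kappa_h$ of degree at most $30p$. For a saturated head take $\tilde\kappa_h=1$. For a soft head take the Taylor polynomial, whose error is at most $(5p)^{30p+1}/(30p+1)!\le\varepsilon$.

Let $\pi$ be a probe that does not cut $C$, and fix a letter $b$. All scores $\sigma_\pi(j,b)$ with $j\in C$ are at most $\theta_\pi$. Because the type is constant on $C$, they are given by a single polynomial of degree at most $d$ in $\phi(b,j)$. For the same reason, either all of them are at least $\theta_\pi-\Lambda_h$ or none is. Call $b$ *live* in the first case.

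For each coordinate $\lambda$ of $u_h$, define a function on $C\times G$ by
$$g(j,b)=\begin{cases}\tilde\kappa_h\big(\sigma_\pi(j,b)-\theta_\pi\big)\,u_h(j,b)_\lambda&\text{if $b$ is live,}\\0&\text{otherwise.}\end{cases}$$
Then $|g|\le2^{p+1}$, and $\sum_jg(j,x_j)$ is within $K2^p\varepsilon$ of $\Gamma_\pi(x)_\lambda$.

Let $\mathcal F$ be the finite family of all these functions, as $\pi$ and $\lambda$ vary. It lies in the span of the functions
$$(j,b)\mapsto\mathbf 1[b=b_0]\cdot\psi(\phi(b,j))\cdot u_h(j,b)_\lambda,$$
where $b_0\in G$ and $\psi$ is a monomial of degree at most $30dp$ in $m$ variables. The span of $\mathcal F$ therefore has dimension
$$M\le|G|\,p^2(30dp+1)^m=O(p^{m+2}).$$

Choose a basis $g_1,\dots,g_M\in\mathcal F$ of maximum volume. By Cramer's rule, every member of $\mathcal F$ is a combination of these with coefficients in $[-1,1]$. (This is a barycentric spanner; see Awerbuch and Kleinberg, 2008.) Let $W_j(b)$ list the nearest integers to $g_1(j,b)/\varepsilon,\dots,g_M(j,b)/\varepsilon$. Each coordinate of $W$ has magnitude $2^{O(p)}$, so $W$ takes $2^{O(pM)}$ values.

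Suppose $W(x)=W(x')$. For each basis function, the sums over $x$ and $x'$ differ by at most $K\varepsilon$. For any $g\in\mathcal F$, they differ by at most $MK\varepsilon$. Each coordinate of $\Gamma_\pi$ thus changes by at most $K\varepsilon(M+2^{p+1})\le2^{-p}/B$. ∎

### 6.3 Products with a Fixed Sketch

Letter counts determine a product modulo $G'$. The next lemma shows that no short additive sketch can always determine more. Its proof uses the Fourier estimate familiar from quasirandom groups (Gowers, 2008).

**Lemma 5.** *Let $W(x)=\sum_{j=1}^KW_j(x_j)$, with $W_j:G\to\mathbb Z^M$, take at most $Q$ values. Let $\Pi(x)=c_0x_1c_1\cdots x_Kc_K$ for fixed $c_j\in G$. If $2^{K/2}>Q|G|$, then for some $s$ the set $\{\Pi(x):W(x)=s\}$ contains a coset of $G'$.*

*Proof.* Let $x$ be uniform in $G^K$. Choose $s$ and a coset $g_0G'$ with
$$\Pr[W=s,\ \Pi\in g_0G']\ge\frac{|G'|}{Q|G|}.$$
Put $\mu(g)=\Pr[W=s,\ \Pi=g]$. For an irreducible unitary representation $\rho$ of dimension $d_\rho$, let $\hat\mu(\rho)=\sum_g\mu(g)\rho(g)$. By independence of the letters,
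$$\hat\mu(\rho)=\int_{[0,1]^M}e^{-2\pi\mathrm i\langle\xi,s\rangle}\,\rho(c_0)\prod_{j=1}^K\big(A_j(\xi)\rho(c_j)\big)\,d\xi,$$
where
$$A_j(\xi)=\mathbb E_{b\in G}\big[e^{2\pi\mathrm i\langle\xi,W_j(b)\rangle}\rho(b)\big].$$

The matrix $A_j(\xi)$ is a Fourier coefficient of a function of modulus one. Parseval's identity gives $d_\rho\|A_j(\xi)\|_{\mathrm{HS}}^2\le1$. Hence $\|\hat\mu(\rho)\|_{\mathrm{op}}\le2^{-K/2}$ whenever $d_\rho\ge2$.

Take $g\in g_0G'$ and apply Fourier inversion:
$$\mu(g)=\frac1{|G|}\sum_\rho d_\rho\operatorname{tr}\big(\hat\mu(\rho)\rho(g)^{-1}\big).$$
The one-dimensional representations are the characters of $G/G'$. They contribute $\mu(g_0G')/|G'|\ge1/(Q|G|)$. Since $\sum_\rho d_\rho^2=|G|$, the others contribute at most $2^{-K/2}$ in absolute value. So $\mu(g)>0$. ∎

### 6.4 Eliminating the First Layer

**Theorem 2.** *For every $p$-bounded transformer there are a map $w:(G')^B\to G^n$ and sets $D_1,\dots,D_N\subseteq[B]$ of size at most $k$ with the following properties.*

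1. *The product of $w(y)$ is $y_1\cdots y_B$.*
2. *If $y$ and $y'$ agree on $D_i$, then the padded words $w(y)$ and $w(y')$ have the same letter at $i$, and their first-layer sums at $i$ differ by at most $2^{-p}$ in each coordinate.*

*Proof.* Choose clusters by Lemma 2. Each $E_\pi$ meets fewer than $k$ of them, so it has at least $(p-k)K\ge p$ positions outside their union. Fix the other block letters by Lemma 3.

**The product.** Apply Lemma 5 to each block, using the sketch of its cluster from Lemma 4. The hypothesis holds because $K=p^{m+4}$. For block $\beta$ we obtain a sketch value and a coset $G'g_\beta$. Every element of this coset is the product of the block under some filling with that sketch value.

Put $z_0=1$ and $z_\beta=g_1\cdots g_\beta$. As $G'$ is normal, $z_{\beta-1}^{-1}y_\beta z_\beta\in G'g_\beta$ for every $y_\beta\in G'$. For each $y_\beta$, fix a filling of $C_\beta$ with this block product and the chosen sketch value. Fill the tail with a fixed word of product $z_B^{-1}$. The product of the whole word telescopes to $y_1\cdots y_B$.

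**The sums.** Let $D_i$ index the clusters cut by probes at $i$, together with the block containing $i$ if there is one. Suppose $y$ and $y'$ agree on $D_i$. The letter $a$ at $i$ is then the same in both words. Fix a head $h$ and let $\pi=(i,h,a)$.

The words differ only in clusters that $\pi$ does not cut. Scores there are at most $\theta_\pi$, while the anchor scores at least $\theta_\pi$. Both words therefore have the same maximum score $\sigma_{\max}\ge\theta_\pi$.

Both kernels satisfy $\kappa(z+z')=\kappa(z)\kappa(z')$ for $z,z'\le0$. An uncut cluster thus contributes $\kappa_h(\theta_\pi-\sigma_{\max})\,\Gamma_\pi$ to $S_{h,i}$, and the first factor lies in $[0,1]$. The two fillings have the same sketch, so Lemma 4 bounds the change in this contribution by $2^{-p}/B$. There are at most $B$ such clusters. ∎

### 6.5 Discussion

In general, $G'$ cannot be replaced by $G$ in Theorem 2, because a uniform head determines the product modulo $G'$. The fixed dimension enters twice: in counting types, and in counting monomials. The magnitude of the scores never enters, which is why the temperature of a soft head is irrelevant.

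## 7 Protocol Simulation

If a state depends on $k$ input bits, one of $k+1$ players sees all of them. Håstad and Goldmann (1991) used this observation for threshold circuits. We apply it to the last attention layer.

**Lemma 6.** *Let $H\le G$ be a subgroup that is not nilpotent. For $y\in H^B$, let $T(y)=\sum_\beta T_\beta(y_\beta)$, where each summand is a vector of $O(p^2)$ integers of $O(p)$ bits. Suppose each state entering the last layer of a $p$-bounded transformer is a function of $T(y)$ and a fixed set of at most $k$ coordinates of $y$. Then that layer cannot decide whether $y_1\cdots y_B=1$ with tolerance $2^{-p}$.*

*Proof.* Suppose it can. Take $q=k+1$ and substitute $y_\beta=\gamma_\beta^{z_{(\beta)}}$ from Lemma 1.

Each summand of $T$ is visible to some player. By announcing partial sums, the players learn $T(y)$ with $O(p^3)$ bits. Each state now depends on at most $k$ input bits, and we assign its position to a player who sees them all. The players announce the bits that determine the state at the output position.

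For each head, every player announces a highest-scoring position among those assigned to her, together with its bits. Everyone can now compute the maximum score exactly. Each player then announces her part of the head's sum to accuracy $2^{-p}/q$. This takes $O(p)$ bits per coordinate, or $O(p^3)$ bits for all heads.

The totals are within the allowed tolerance, so they determine the correct answer. The protocol costs $O(p^3)=o(B)$ bits, contradicting Lemma 1. ∎

**Theorem 3.** *Fix $G,m,d,c$, let $p=\lfloor n^\delta\rfloor$ as in §6, and let $n$ be sufficiently large.*

1. *If $G$ is not abelian, no one-layer $p$-bounded transformer recognizes $\mathrm{WP}(G)$ at length $n$.*
2. *If $G'$ is not nilpotent, no two-layer $p$-bounded transformer recognizes $\mathrm{WP}(G)$ at length $n$.*

*Proof.* Apply Theorem 2. On input $w(y)$, replace the first-layer sums at $i$ by their values on $w(y')$, where $y'$ agrees with $y$ on $D_i$ and is the identity elsewhere. This is an allowed perturbation. It makes the first-layer state at $i$ a function of at most $k$ coordinates of $y$.

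With one layer, the decision now depends on at most $k<B$ coordinates. This is impossible when $G'\ne1$. With two layers, apply Lemma 6 with $H=G'$ and $T=0$. ∎

**Corollary 3.1.** *Among saturated float transformers with arithmetic first-layer scores, with or without padding, the word problems of $S_2$, $S_3$ and $S_4$ need exactly one, two and three layers. Two layers cannot recognize $\mathrm{WP}(S_5)$. The languages recognized with two layers form a proper subclass of $\mathsf{TC}^0$.*

*Proof.* The depth statements follow from Theorems 1 and 3. The simulation of Merrill et al. (2022) applies also with polynomial padding. It places both the two-layer class and $\mathrm{WP}(S_4)$ in $\mathsf{TC}^0$. ∎

### 7.1 Dot-Product Scores

For a dot product, the keys that tie at a given score form an affine subspace. This lets us eliminate a saturated first layer without passing to $G'$.

**Theorem 4.** *Let $G$ not be nilpotent, and take $p$ and $n$ as in Theorem 3. No two-layer $p$-bounded transformer whose first-layer heads are saturated, with unmasked dot-product scores, recognizes $\mathrm{WP}(G)$ at length $n$.*

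*Proof.* Associate to each block position $j$ the point $\Phi_j=(\phi(b,j))_{b\in G}\in\mathbb R^{m|G|}$. Start with $F=\mathbb R^{m|G|}$. Whenever a proper affine subspace of $F$ contains more than a $1/r$ fraction of the positions lying in $F$, replace $F$ by that subspace.

This happens at most $m|G|$ times. The final set $X=\{j:\Phi_j\in F\}$ therefore has size at least $Bt/r^{m|G|}=Br$. For each $\pi$ and $b$, the equation $\sigma_\pi(j,b)=\theta_\pi$ is affine in $\Phi_j$. So it holds on all of $X$ or on at most a $1/r$ fraction of $X$. Let $L_\pi$ be the set of letters for which it holds on all of $X$.

Call $j\in X$ *special for $i$* if, for some probe $\pi$ at $i$, either $j\in E_\pi$ or $\sigma_\pi(j,b)=\theta_\pi$ for some $b\notin L_\pi$. The fraction of special positions is at most
$$p(|G|+1)\left(\frac{pK}{Br}+\frac{|G|}{r}\right)\le p^{-6}.$$
A uniformly random $B$-subset of $X$ contains $k$ or more positions special for $i$ with probability at most $(Bp^{-6})^k<1/N$. Fix a subset $j_1<\dots<j_B$ with fewer than $k$ special positions for every $i$. Fix the other block letters by Lemma 3.

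With letters $x_\beta$ at the chosen positions, the product of the word has the form $c_0x_1c_1\cdots x_Bc_B$. Choose the tail so that $c_B=1$. For $y\in G^B$, put $x_\beta=c_{\beta-1}^{-1}y_\beta$. The product is then $y_1\cdots y_B$.

Consider the probe $\pi$ actually used by head $h$ at $i$. Because of its anchor, the maximum score $\sigma_{\max}\ge\theta_\pi$ is determined by the letters at $i$ and at the special positions. The chosen positions that are not special contribute
$$\mathbf 1[\sigma_{\max}=\theta_\pi]\sum_{b\in L_\pi}\ \sum_{\substack{\beta:\ x_\beta=b\\ j_\beta\text{ not special}}}u_h(j_\beta,b).$$
So $S_{h,i}$ is determined by at most $k$ coordinates of $y$ and the sums $\sum_{\beta:x_\beta=b}u_h(j_\beta,b)$. These sums do not depend on $i$.

Round their summands to multiples of $2^{-2p}$, which changes $S_{h,i}$ by at most $B2^{-2p}\le2^{-p}$. After scaling, the rounded sums form a vector $T(y)$ as in Lemma 6. That lemma, with $H=G$, completes the proof. ∎

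Theorems 1, 3 and 4 give the entries of Table 1 for one and two layers.

### 7.2 Discussion

Polynomial growth of $p$ is also sufficient. A head can pack $\sqrt n$ letters into one integer of $O(\sqrt n)$ bits, as in the resource-bounded construction of Merrill et al. (2022). Two such layers multiply in any finite group. For $S_4$ and sufficiently large fixed $m$, the least $p$ at depth two therefore lies between $n^\delta$ and $O(\sqrt n)$.

## 8 Beyond Two Layers

The three-layer construction for $S_4$ averages in its middle layer. No constant number of hard layers can take that layer's place. To show this, we combine Theorem 2 with the restriction argument of Razborov and Wigderson (1993).

**Theorem 5.** *Consider a padded float transformer of any constant depth. Suppose its first and last layers are saturated, all other layers use hard attention, and its first-layer scores are arithmetic. If it recognizes $\mathrm{WP}(G)$, then $G'$ is nilpotent.*

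*Proof.* We use a standard consequence of the switching lemma (Ajtai, 1983; Håstad, 1986). For every constant $C$ there is a constant $k'$ with the following property for large $B$. Take at most $B^C$ Boolean circuits on $B$ variables, with unbounded fan-in AND and OR gates, depth at most $C$ and size at most $B^C$. Leave each variable free with probability $B^{-1/4}$, and otherwise set it uniformly. With probability at least $1/2$, every circuit then depends on at most $k'$ variables.

Suppose $G'$ is not nilpotent, and apply Theorem 2 to the first layer. Its sums have $O(\log n)$ bits, so sums within $2^{-p}$ of each other are equal. Every first-layer state thus depends on at most $k$ coordinates of $y$. Substitute $y_\beta=\eta_\beta^{\xi_\beta}$, where $\xi\in\{0,1\}^B$ and the elements $\eta_\beta\in G'$ will be chosen later.

Hard layers and the selection of maximum scores have constant-depth circuits of polynomial size, built from lookup tables and comparisons (Hao et al., 2022; Merrill et al., 2022). So the following bits have such circuits in $\xi$:

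- the bits of the state entering the last layer at position 1;
- for each last-layer head and position $j$, the fixed-point bits of the positive and negative parts of $\mathbf 1[j\in\mathcal M]\,(v_j,1)$, where $\mathcal M$ is the set selected by position 1.

The decision is a function of the first collection and of $O(\log n)$ counts, each obtained by summing one bit of the second collection over $j$. Since $n=B^{O(1)}$, one constant $C$ works for all choices of the $\eta_\beta$. Take the corresponding $k'$.

Apply Lemma 1 to $G'$ with $k'+1$ players and length $p^2$. Divide $\xi$ into $p^2$ consecutive runs of length $p^2$, and set $\eta=\gamma_a$ throughout run $a$.

Each run retains $p$ free variables in expectation. With probability $1-o(1)$, every run retains at least $|G|$. Fix a restriction with this property that also simplifies all the circuits. Set the free variables of run $a$, as a function of $z_{(a)}$, so that the run's number of ones is congruent to $z_{(a)}$ modulo $|G|$. Its product is then $\gamma_a^{z_{(a)}}$.

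Every listed bit is now visible to some player. The players can compute the counts, and hence the decision, with $O(\log^2n)$ bits. Lemma 1 requires $\Omega(p^2)$, a contradiction. ∎

With a saturated middle layer, padded transformers reach a harder circuit class. The next theorem is a shallow, padded version of an observation of Chen et al. (2024).

**Theorem 6.** *Every language in $\mathsf{SYM}\circ\mathsf{SYM}$ is recognized by a padded three-layer saturated float transformer with dot-product scores.*

*Proof.* Duplicate bottom gates so that each feeds the top gate once. Let $S(n)\ge n$ be a strictly increasing polynomial bound on their number. Bottom gate $g$ is a function of $\sum_ja_{gj}w_j$, where the $a_{gj}$ are polynomially bounded integers.

Take $N=(2S(n))^2$, which determines $n$. Decode each position as a pair $(g,j)$, as in Theorem 1.

The first layer fetches $w_j$ and $N$. It stores $a_{gj}w_j$, or zero if the pair is out of range. The second layer uses the score $2gg'-g'^2$ to sum over the positions with the same gate index. Their number is determined by $g$ and $N$, so position $(g,1)$ can evaluate gate $g$. The third layer sums the gate outputs with a uniform head and evaluates the top gate.

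Every activation has access to $N$ and outputs $O(\log N)$ bits, so it is size-preserving. ∎

We know of no language in $\mathsf{NP}$ that has been proved to lie outside $\mathsf{SYM}\circ\mathsf{SYM}$. Extending the lower bound for $S_5$ to three padded layers would provide one.

## 9 Conclusion

For two-layer saturated float transformers with arithmetic first-layer scores, the containment in $\mathsf{TC}^0$ is strict, and a regular language witnesses this. On group word problems, the first layer can remove one abelian quotient. With padding, the second layer can then handle exactly the nilpotent groups.

Our methods leave three cases open. They do not cover arbitrary size-preserving scores in the first layer. They are proved only for embeddings of fixed dimension. Without padding, they do not settle the groups whose commutator subgroup is nilpotent but not abelian. We also do not determine whether saturated float transformers of unrestricted constant depth, without padding, recognize all of $\mathsf{TC}^0$.

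## Appendix A: Proof of Lemma 1

Since $H$ is not nilpotent, some commutator $\gamma=[\dots[g_1,g_2],\dots,g_q]$ differs from $1$. Let $o\ge2$ be its order. Expand it as a word in the letters $g_a^{\pm1}$, and raise every occurrence of $g_a^{\pm1}$ to a bit $z_a$. The result is $\gamma$ if all $q$ bits equal one, and $1$ otherwise.

Concatenate $R=\Omega(B)$ copies on fresh variables, and pad with identity letters. Put $z_{a,1},\dots,z_{a,R}$ on the forehead of player $a$. The product is $\gamma^{A(z)}$, where
$$A(z)=\sum_{\ell=1}^R\prod_{a=1}^qz_{a,\ell}.$$
So the players must decide whether $A(z)\equiv0\pmod o$.

A protocol of cost $b$ has a transcript occurring on at least a $2^{-b}$ fraction of inputs. Its indicator $\chi$ is a product of $q$ Boolean functions, each independent of one player's part. Let $\omega\ne1$ satisfy $\omega^o=1$. Applying Cauchy–Schwarz once per player (Babai et al., 1992) gives, for independent uniform $z$ and $z'$,
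$$\big|\mathbb E[\chi\,\omega^{A}]\big|^{2^q}\le\mathbb E\Big[\omega^{\sum_\ell\prod_a(z_{a,\ell}-z'_{a,\ell})}\Big]=\big(1-2^{-q}(1-\operatorname{Re}\omega)\big)^R.$$
Hence, for every residue $s$,
$$\Pr[\chi=1,\ A\equiv s \pmod o]\ge\frac{2^{-b}}{o}-2^{-\Omega(R)}.$$
If $b$ is less than a sufficiently small constant times $R$, this is positive for every $s$. The same transcript then occurs on a yes-input and a no-input, which is impossible. ∎
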